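# A balance law for the stability of a large time-varying linear system

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferraro, Grilletta, Maritan, Suweis and Azaele found that a large linear system with independent Ornstein–Uhlenbeck couplings stays stable beyond May's bound. For correlation time $\tau$, its critical complexity is the smallest positive root $R$ of $J'_{2\tau}(2\tau R)=0$. We give a short proof of this criterion in its original setting: stability is meant in mean square, and the limit of large size precedes that of long times. One integration by parts yields an energy balance whose dissipation coefficient is $RJ'_{2\tau}(2\tau R)$. The sign of this coefficient gives the threshold, and equating dissipation with input gives the stationary variance. Convergence below the threshold and divergence above it are proved without assuming a stationary state. We also derive the mean-field equation from the finite system.

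## I. Introduction

A large system with fixed random interactions loses stability when its complexity $R$ exceeds one, as May observed [1]. Interactions that change in time can move this threshold. Ferraro et al. [2] determined by how much for a linear system whose couplings are independent Ornstein–Uhlenbeck processes with correlation time $\tau$. The threshold becomes the first positive root of $J'_{2\tau}(2\tau R)=0$, whatever the amplitude and correlation time of an independent additive forcing.

Their derivation builds on Ref. [3]. It starts from dynamical mean-field theory (DMFT), assumes stationarity, and solves a boundary value problem for the autocorrelation. This takes Bessel functions of both kinds, their hypergeometric primitives, asymptotic expansions and computer algebra. Instability is then identified with the first pole of the resulting variance.

Pham and Gupta [4] studied white-noise forcing. There the stationary equation is homogeneous away from zero lag, and a single Bessel function solves it. They also reduce the growth of perturbations to a Schrödinger problem by a separation ansatz, following Refs. [5,6].

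In this work we show that the autocorrelation need not be computed. In the large-size limit of the model of Ref. [2], let $V(t)$ be the mean-square perturbation. We construct an energy $W(t)$ that satisfies

$$
\dot W=-RJ'_{2\tau}(2\tau R)\,V+\text{input from the forcing}.
$$

Up to and slightly beyond the threshold, $W$ lies between two positive multiples of $V$. The criterion and the stationary variance can therefore be read from this identity, with no boundary value problem or spectral theory.

The Bessel substitution that we use comes from Refs. [2,3]. Weighting an evolution equation by a positive solution of its adjoint is also a known device, familiar from Fisher's reproductive value and from relative entropy methods [7]. Our contribution is the resulting balance law for this model and the proof based on it.

## II. Setup

A perturbation $x(t)\in\mathbb R^N$ of the reference state evolves for $t\ge0$ according to

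$$
\dot x=-x+A(t)x+h(t). \tag{1}
$$

Here $A_{ii}=0$, and $A_{ij}(t)=\sigma N^{-1/2}\chi_{ij}z_{ij}(t)$ for $i\ne j$. Each $\chi_{ij}$ is constant in time. It equals one with probability $c$, the connectance, and zero otherwise. The $z_{ij}$ and $h_i$ are centered stationary Gaussian processes with continuous paths and respective autocorrelations

$$
Q(t)=e^{-|t|/\tau},\qquad H(t)=\rho^2e^{-|t|/\tau_h}.
$$

All these variables are independent of each other and of $x(0)$, and $\langle|x(0)|^2\rangle=Nv$. The parameters $\sigma,\tau,\tau_h>0$, $0<c\le1$ and $\rho,v\ge0$ do not depend on $N$. We exclude the trivial case $\rho=v=0$. The complexity is $R=\sigma\sqrt c$.

As in Ref. [2], stability refers to the long-time behavior of

$$
C(t,s)=\lim_{N\to\infty}\frac1N\langle x(t)\cdot x(s)\rangle,\qquad V(t)=C(t,t). \tag{2}
$$

## III. Stability criterion

The limit (2) exists and obeys

$$
C(t,s)=ve^{-t-s}+\int_0^t\!\!\int_0^s e^{-(t-t')-(s-s')}\big[R^2Q(t'-s')C(t',s')+H(t'-s')\big]\,ds'\,dt'. \tag{3}
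$$

This is the covariance form of the DMFT equation that Ref. [2] takes as its starting point. We prove it in Appendix A.

Iterating Eq. (3) from zero converges to its unique continuous solution, because on $[0,T]^2$ the $n$th power of the integral operator has norm at most $(RT)^{2n}/n!^2$. All coefficients are nonnegative, so $C$ is nonnegative and nondecreasing in $R$. Equation (3) also shows that $C$ is continuously differentiable and that $e^sC(t,s)$ is nondecreasing in $s$. Hence

$$
0\le C(t,s)\le e^{t-s}V(t)\qquad(0\le s\le t). \tag{4}
$$

*The weight.* For $t\ge0$ let

$$
u(t)=J_{2\tau}\big(2\tau Re^{-t/(2\tau)}\big),\qquad w=u+u',\qquad \gamma=-u'(0)=RJ'_{2\tau}(2\tau R).
$$

Bessel's equation $z^2J_\nu''+zJ_\nu'=(\nu^2-z^2)J_\nu$ becomes

$$
u''=(1-R^2Q)u,\qquad\text{that is,}\qquad w'=w-R^2Qu. \tag{5}
$$

The power series of $J_\nu(z)$ begins with $(z/2)^\nu/\Gamma(1+\nu)$. Thus, as $t\to\infty$, we have $u'(t)\to0$ and $e^tu(t)\to\beta$, where $\beta=(\tau R)^{2\tau}/\Gamma(1+2\tau)$.

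For $\nu>0$ the derivative $J_\nu'$ has a first positive zero [8]. Define $R_c=R_c(\tau)$ as the smallest positive root of

$$
J'_{2\tau}(2\tau R_c)=0. \tag{6}
$$

The function $J_{2\tau}$ increases from zero on $[0,2\tau R_c]$. So there is $R_+>R_c$ such that $u>0$ on $[0,\infty)$ whenever $R<R_+$. In this range Eq. (5) gives

$$
w(t)=R^2\int_t^\infty e^{t-s}Q(s)u(s)\,ds>0. \tag{7}
$$

At $R=R_c$ the function $u$ is strictly decreasing and $w(0)=u(0)$. Equation (7) at $t=0$ then yields $1<R_c^2\int_0^\infty e^{-s}Q(s)\,ds$, which is the classical bound [8, §15.3]

$$
R_c^2>1+1/\tau. \tag{8}
$$

*The balance law.* Define the energy

$$
W(t)=\tfrac12u(0)V(t)+\int_0^t w(t-s)\,C(t,s)\,ds.
$$

Since $e^tw=(e^tu)'$, we have $\int_0^\infty e^tw\,dt=\beta-u(0)$. Equations (4) and (7) therefore imply

$$
\tfrac12u(0)\,V\le W\le\beta V\qquad(R<R_+). \tag{9}
$$

To find $\dot W$, put $Y=(\partial_t+1)C$. Differentiating Eq. (3) and using the symmetry of $C$ gives

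$$
(\partial_s+1)Y=R^2QC+H,\qquad Y(t,0)=0,\qquad Y(t,t)=\tfrac12\dot V+V.
$$

Here and in the next two displays, $Q,H,u,w$ have argument $t-s$. Multiply the first equation by $u$ and integrate by parts in $s$:

$$
u(0)\big(\tfrac12\dot V+V\big)+\int_0^t\big(wY-R^2QuC\big)\,ds=\int_0^t uH\,ds.
$$

On the other hand, differentiating $W$ and using Eq. (5) gives

$$
\dot W=\tfrac12u(0)\dot V+w(0)V+\int_0^t\big(wY-R^2QuC\big)\,ds.
$$

Subtract the two equations and use $w(0)-u(0)=-\gamma$. The result is

$$
\boxed{\ \dot W(t)=-\gamma V(t)+S(t),\qquad S(t)=\int_0^t u(r)H(r)\,dr.\ } \tag{10}
$$

For $R<R_+$ the input $S$ is nonnegative, nondecreasing and bounded. The criterion now follows from the sign of $\gamma$.

**Theorem.** *For the model of Sec. II, the large-$N$ covariance (2) behaves as follows.*

*(a) If $R<R_c$, then $C(s+r,s)$ converges as $s\to\infty$ to a finite limit $C_{\rm st}(r)$ that does not depend on $v$. Moreover $C_{\rm st}(\infty)=0$, and the stationary variance is*

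$$
\sigma_{\rm st}^2=C_{\rm st}(0)=\frac{\rho^2}{RJ'_{2\tau}(2\tau R)}\int_0^\infty e^{-t/\tau_h}J_{2\tau}\big(2\tau Re^{-t/(2\tau)}\big)\,dt. \tag{11}
$$

*When $\rho=0$, $V$ decays exponentially.*

*(b) If $R=R_c$ and $\rho>0$, then $V(t)/t$ stays between two positive constants for $t\ge1$. If $R=R_c$ and $\rho=0$, the same holds for $V(t)$.*

*(c) If $R>R_c$, then $V$ diverges at least exponentially.*

*(d) The threshold $R_c$ depends only on $\tau$ and exceeds May's value $1$. It decreases strictly with $\tau$, diverges as $\tau\to0$, and tends to $1$ as $\tau\to\infty$.*

**Proof.** (a) Here $\gamma>0$, so Eqs. (9) and (10) give

$$
\dot W\le-(\gamma/\beta)W+S(\infty).
$$

Thus $W$ and $V$ are bounded, and they decay exponentially if $\rho=0$. By the linearity of Eq. (3) and by Eq. (4), the contribution of $v$ to $C(s+r,s)$ tends to zero. We may therefore take $v=0$, and Eq. (3) reads

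$$
C(s+r,s)=\int_0^{s+r}\!\!\int_0^s e^{-a-b}\big[R^2Q(r-a+b)\,C(s+r-a,s-b)+H(r-a+b)\big]\,db\,da.
$$

By induction, every iterate of this equation from zero is nondecreasing in $s$ for each fixed real $r$. The same is then true of $C$. The Cauchy–Schwarz inequality in Eq. (2) gives $C\le\sup V$, so $C_{\rm st}(r)$ exists. Inserting this bound in the integral shows, by dominated convergence, that $C_{\rm st}(\infty)=0$.

Finally, $\dot W$ tends to $S(\infty)-\gamma\sigma_{\rm st}^2$. This limit must vanish because $W$ is bounded, which proves Eq. (11).

(b) Here $\gamma=0$, so $W(t)=\tfrac12u(0)v+\int_0^tS$. The claim follows from Eq. (9).

(c) At $z=2\tau R_c$, Bessel's equation and Eq. (8) give $z^2J_{2\tau}''=(4\tau^2-z^2)J_{2\tau}<0$. Hence $\gamma<0$ for all $R<R_+$ sufficiently close to $R_c$ from above. For these $R$,

$$
\dot W\ge(|\gamma|/\beta)W+S.
$$

Since $v>0$ or $\rho>0$, we have $W(1)>0$. Thus $W$, and with it $V$, grows at least exponentially. The conclusion extends to every larger $R$ because $V$ is nondecreasing in $R$.

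(d) Equation (6) involves only $\tau$, and Eq. (8) gives $R_c>1$ and the divergence as $\tau\to0$.

Let $\tau_1<\tau_2$, with thresholds $R_i$, kernels $Q_i$, and weights $u_i$ taken at $R=R_i$. Since $u_i'(0)=0$, Eq. (5) gives

$$
0=\int_0^\infty(u_1u_2''-u_1''u_2)\,dt=\int_0^\infty(R_1^2Q_1-R_2^2Q_2)\,u_1u_2\,dt.
$$

As $Q_1<Q_2$ for $t>0$, this forces $R_1>R_2$.

For the last limit we use Sturm's comparison theorem: if $q>\varepsilon^2$ on $[0,\pi/\varepsilon]$, every solution of $u''+qu=0$ has a zero there. At $R=R_c$ our $u$ is positive and $q=R_c^2Q-1$. Hence $R_c^2e^{-\pi/(\varepsilon\tau)}\le1+\varepsilon^2$ for every $\varepsilon>0$. Let $\tau\to\infty$ and then $\varepsilon\to0$. ∎

Expanding Eq. (11) term by term recovers the hypergeometric formulas of Ref. [2]; see Appendix B.

## IV. Non-linear models

Reference [2] also considers the firing-rate network $\dot x_i=-x_i+\sum_jA_{ij}(t)\tanh(gx_j)$, with $c=1$ and $g>0$. Its linearization at the origin is Eq. (1) with $R=g\sigma$ and $\rho=0$. The stationary variance formula then vanishes identically and has no pole to locate. The theorem still applies: in the large-$N$ limit, linearized perturbations decay exponentially in mean square for $g\sigma<R_c$ and grow for $g\sigma>R_c$.

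The observations of Ref. [2] on Lotka–Volterra dynamics and on reciprocally correlated couplings are numerical, and we make no claim about them.

## V. Discussion

The balance law explains why the threshold is a zero of a Bessel derivative. The quantity $RJ'_{2\tau}(2\tau R)$ measures how fast the energy $W$ is dissipated, and stability ends where it first changes sign. The stationary variance is the input divided by this coefficient. The forcing appears only in the input, which is why $\rho$ and $\tau_h$ cannot move the threshold.

A forcing with constant mean $\bar h$ is covered in the same way. If $x(0)$ is centered, Appendix A gives Eq. (3) with $H+\bar h^2$ in place of $H$. This kernel is still continuous, bounded and nonnegative, so the same argument gives the same threshold.

## References

[1] R. M. May, Will a large complex system be stable?, Nature **238**, 413 (1972).

[2] F. Ferraro, C. Grilletta, A. Maritan, S. Suweis and S. Azaele, Will a time-varying complex system be stable?, arXiv:2603.28464 (2026).

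[3] F. Ferraro, C. Grilletta, A. Maritan, S. Suweis and S. Azaele, Exact solution of dynamical mean-field theory for a linear system with annealed disorder, J. Stat. Mech. (2025) 023301; arXiv:2405.05183.

[4] T. M. Pham and D. Gupta, Entropy production rate in stochastically time-evolving asymmetric networks, arXiv:2603.27658 (2026).

[5] H. Sompolinsky, A. Crisanti and H.-J. Sommers, Chaos in random neural networks, Phys. Rev. Lett. **61**, 259 (1988).

[6] J. Schuecker, S. Goedeke and M. Helias, Optimal sequence memory in driven random networks, Phys. Rev. X **8**, 041029 (2018).

[7] P. Michel, S. Mischler and B. Perthame, General relative entropy inequality: an illustration on growth models, J. Math. Pures Appl. **84**, 1235 (2005).

[8] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed. (Cambridge University Press, 1944).

[9] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge University Press, 2010), Sec. 2.1.

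# Supplemental Material

## Appendix A: Derivation of Eq. (3) of the main text

Reference [2] omits this step, and Ref. [3] obtains its analogue by a saddle-point calculation. We prove it by the tree counting of Wigner's moment method [9].

Iterating Eq. (1) gives $e^tx(t)=\sum_{n\ge0}y_n(t)$, where

$$
y_0(t)=x(0)+\int_0^te^{t'}h(t')\,dt',\qquad
y_n(t)=\int_{t>t_1>\dots>t_n>0}A(t_1)\cdots A(t_n)\,y_0(t_n)\,dt_1\cdots dt_n.
$$

The process $y_0$ is independent of $A$, and

$$
F_0(t,s):=\frac1N\langle y_0(t)\cdot y_0(s)\rangle=v+\int_0^t\!\!\int_0^se^{t'+s'}H(t'-s')\,ds'\,dt'.
$$

At fixed $N$, products of these series may be averaged term by term. Indeed, on $[0,T]$ we have $\sum_n|y_n|\le\sup|y_0|\,\exp\int_0^T\|A\|$. The right side is square integrable, since its two factors are independent and Jensen's inequality gives

$$
\Big\langle\exp\Big(2\int_0^T\|A\|\Big)\Big\rangle\le\big\langle e^{2T\|A(0)\|}\big\rangle<\infty.
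$$

The law of the process $A$ is invariant under conjugation by signed permutation matrices. Therefore

$$
\big\langle[A(t_1)\cdots A(t_n)]^{\mathsf T}A(s_1)\cdots A(s_m)\big\rangle=\mu_NI
$$

for a scalar $\mu_N$, which vanishes if $n+m$ is odd. For $n+m=2k$ we claim that

$$
0\le\mu_N\le\sigma^{2k}(2k-1)!!,\qquad
\lim_{N\to\infty}\mu_N=\delta_{nm}\prod_{j=1}^nR^2Q(t_j-s_j). \tag{A1}
$$

To see this, write $\mu_N$ as a normalized trace. It is a sum over pairs of directed walks on $\{1,\dots,N\}$, of lengths $n$ and $m$, with a common start and a common end. Conditionally on $\chi$, Wick's formula expresses each Gaussian average as a sum, over the $(2k-1)!!$ pairings of the steps, of products of covariances. Paired steps must use the same directed edge.

Fix a pairing and glue the paired steps of the two unlabeled walks, respecting their direction. This produces a connected multigraph with $k$ edges and $\ell\le k+1$ vertices. Each of its $N^\ell$ vertex labelings contributes an amount between $0$ and $\sigma^{2k}N^{-k-1}$. This proves the bound in Eq. (A1). It also shows that the pairing survives as $N\to\infty$ only if $\ell=k+1$, that is, only if the graph is a tree.

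In a tree with oriented edges, a directed walk cannot backtrack, so it is the unique simple path between its endpoints. The two walks must then coincide. Thus $n=m$, and the $j$th step of one is paired with the $j$th step of the other. For this pairing, all but a fraction $O(1/N)$ of the $N^{n+1}$ labelings are injective. Each of those contributes $N^{-n-1}\prod_jc\sigma^2Q(t_j-s_j)$. This proves Eq. (A1).

For $t,s\le T$ and $n+m=2k$, it follows that

$$
\frac1N\big|\langle y_n(t)\cdot y_m(s)\rangle\big|\le F_0(T,T)\,\frac{(\sigma T)^{2k}(2k-1)!!}{n!\,m!}.
$$

These bounds do not depend on $N$, and they sum to $F_0(T,T)e^{2\sigma^2T^2}$. By dominated convergence the limit (2) exists, and

$$
e^{t+s}C(t,s)=\sum_{n\ge0}(\mathcal K^nF_0)(t,s),\qquad
(\mathcal KF)(t,s)=R^2\int_0^t\!\!\int_0^sQ(t'-s')F(t',s')\,ds'\,dt'.
$$

The series converges locally uniformly, so its sum $F$ is continuous and satisfies $F=F_0+\mathcal KF$. This is Eq. (3). ∎

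## Appendix B: Hypergeometric form of Eq. (11) of the main text

This appendix translates Eq. (11) into the notation of Ref. [2] and is not needed for the theorem. Let $(a)_n=a(a+1)\cdots(a+n-1)$, $\zeta=-\tau^2R^2$ and $\alpha=\tau(1+1/\tau_h)$. The Bessel series reads

$$
u(t)=\beta\sum_{n\ge0}\frac{\zeta^n}{n!\,(1+2\tau)_n}\,e^{-(1+n/\tau)t}.
$$

Differentiate and integrate it term by term, using

$$
1+\frac n\tau=2\,\frac{(1+2\tau)_n}{(2\tau)_n}-1,\qquad
\frac1{1+1/\tau_h+n/\tau}=\frac1{1+1/\tau_h}\,\frac{(\alpha)_n}{(1+\alpha)_n}.
$$

This gives $\gamma=\beta\Delta$, where $\Delta=2\,{}_0F_1(2\tau;\zeta)-{}_0F_1(1+2\tau;\zeta)$, and

$$
\sigma_{\rm st}^2=\frac{\rho^2}{1+1/\tau_h}\,\frac{{}_1F_2(\alpha;1+2\tau,1+\alpha;\zeta)}{\Delta}.
$$

This is the formula for two correlation times in the Supplemental Material of Ref. [2].

If $\tau_h=\tau$, then $H=\rho^2Q$, and integrating Eq. (5) gives $R^2\int_0^\infty Qu\,dt=\int_0^\infty u\,dt-\gamma$. The same termwise integration, with $1/\tau_h$ replaced by zero, evaluates $\int_0^\infty u\,dt$. Hence

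$$
\sigma_{\rm st}^2=\frac{\rho^2}{R^2}\left[\frac{{}_1F_2(\tau;1+\tau,1+2\tau;\zeta)}{\Delta}-1\right],
$$

which is Eq. (8) of Ref. [2].
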